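# High Breakdown Principal Components in Polynomial Time: an Estimator and Nearly Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Ruiz-Gazen (2005) gave a fast high breakdown algorithm for principal components, and found it accurate only for the leading ones. We ask how many components a polynomial-time estimator can get right. The data form a centered normal sample of size $n$ in dimension $p$, with $n$ at least a constant multiple of $p$, and a fixed fraction $\varepsilon<1/2$ of them is replaced arbitrarily. We construct an estimator that finds the $k$th eigenvalue within any fixed factor above $1/(1-\varepsilon)$, up to a shift of $O(1+k^2/n)$ places in the scree plot. For smaller factors above one the shift is $O(1+p^2/n)$. If the ratio of the $k$th eigenvalue to the next stays above $1/(1-\varepsilon)$ by a fixed margin, the span of the first $k$ eigenvectors is recovered to any fixed angle in all but $O(1+kp/n)$ directions. Exhaustive search makes all three numbers bounded. For $k\le p/2$ we show that the orders $k^2/n$, $p^2/n$ (capped at $k$) and, for small angles, $kp/n$ are optimal up to logarithmic factors in the low-degree polynomial model of computation. The lower bounds use outliers that are correlated with the good observations.

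**Key words:** Breakdown point, Dispersion matrix, Low-degree polynomials, Principal Components Analysis, Projection-Pursuit, Scree plot.

**AMS subject classifications:** 62F35, 62H25, 68Q17

## 1 Introduction

The projection-pursuit (PP) method of Li and Chen (1985) finds robust principal components by maximizing a robust scale over directions. Croux and Ruiz-Gazen (2005) restricted the search to the directions of the data points, and obtained a fast estimator whose breakdown point is close to 50%. They also reported that it does well on the first components and poorly on later ones, for which they advised more elaborate algorithms. A high breakdown point only keeps the estimated spectrum bounded and away from zero. It leaves open how far down the spectrum a fast estimator can be trusted when outliers are present.

Two kinds of polynomial-time guarantees are known, both for a small fraction $\varepsilon$ of outliers. The first, going back to Xu, Caramanis and Mannor (2013), needs a sample size $n$ of the order of the dimension $p$. It yields a subspace that explains nearly as much variance as the best one (Jambulapati, Li and Tian 2020; Diakonikolas et al. 2023b; Jambulapati et al. 2024). When a few eigenvalues dominate, this says little about the others.

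The second kind estimates the whole covariance matrix, from about $p^2$ observations (Diakonikolas et al. 2019). Without a time limit, order $p$ observations suffice (Chen, Gao and Ren 2018). Lower bounds in restricted models of computation indicate that this gap is real (Diakonikolas, Kane and Stewart 2017; Mao and Wein 2021), and Diakonikolas et al. (2024) nearly determined its dependence on $\varepsilon$. These lower bounds are the closest earlier work. They show that outliers can hide *one* direction when $n$ is much smaller than $p^2$.

For principal components, one wants to know *how many* directions can be hidden, and where in the spectrum. We answer this at the centered normal model, for every fixed $\varepsilon<1/2$ and every $n$ above a constant multiple of $p$. Three orders appear: $k^2/n$ for a rough value of the $k$th eigenvalue, $kp/n$ for the span of the first $k$ eigenvectors under an eigenvalue gap, and $p^2/n$ for a precise value of an eigenvalue. The boundary between rough and precise is exactly the factor $1/(1-\varepsilon)$. The upper bounds hold for one polynomial-time estimator. The lower bounds match them up to logarithmic factors, and are proved for low-degree polynomials, not for all polynomial-time algorithms.

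Section 2 defines the error measure and shows that it is bounded if computing time is unlimited. The estimator and its properties are given in Section 3, and the lower bounds in Section 4. Section 5 concludes, and all proofs are in the Appendix.

## 2 The Contamination Model and the Defect

Let $x_1^*,\dots,x_n^*$ be independent $N_p(0,\Sigma)$ vectors, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Put $\lambda_j=\infty$ for $j\le0$ and $\lambda_j=0$ for $j>p$. Fix $0<\varepsilon<1/2$. We call $x_1,\dots,x_n$ an *$\varepsilon$-contaminated sample* if $x_i=x_i^*$ for all but at most $\varepsilon n$ indices. As in the definition of the finite-sample breakdown point, the replacements are arbitrary and may depend on the clean sample.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. If $\lambda_k>\lambda_{k+1}$, then $\Pi_k$ is the projection on the span of the first $k$ eigenvectors, called the $k$th principal subspace.

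**Definition 1.** An estimate $\hat\lambda$ of $\lambda_k$ has *defect at most $s$ at factor $\rho\ge1$* if
$$\lambda_{k+s}\le\hat\lambda\le\rho\,\lambda_{k-s}. \tag{2.1}$$
A $k$-dimensional subspace has *defect at most $s$ at angle $\varphi$* if at most $s$ of its principal angles with the $k$th principal subspace exceed $\varphi$.

Thus $\rho$ measures the vertical error in the scree plot and $s$ the horizontal error. Bounds of the form $b_1\lambda_{k+s}\le\hat\lambda\le b_2\lambda_{k-s}$ give (2.1) with $\rho=b_2/b_1$ after rescaling $\hat\lambda$.

An exhaustive projection pursuit, over projections of a fixed dimension and with the median as index, has bounded defect.

**Proposition 1.** *Fix $\varepsilon<1/2$, $\rho>1$, $\varphi>0$ and $R>1$. There are a constant $C$ and an estimator such that, for $n\ge Cp$ and any $\varepsilon$-contaminated sample, the following holds with probability at least $1-e^{-n/C}$. Every eigenvalue is estimated with defect at most $C$ at factor $\rho$. Every principal subspace with $\lambda_k\ge R\lambda_{k+1}$ is estimated with defect at most $C$ at angle $\varphi$.*

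So any growth of the best attainable defect with $k$ or $p$ is due to computation.

## 3 A Polynomial-Time Estimator

The estimator is classical PCA with weights. The weights are lowered repeatedly, as in the filter of Diakonikolas et al. (2019). As in PP, outlyingness is measured against medians of projected data. A semidefinite program chooses the projections, and it may use a different one for each observation.

### 3.1 Description of the algorithm

Fix an accuracy $0<\delta<1/4$. Put $\kappa=1-2\varepsilon$, $\gamma=\delta\kappa/12$ and
$$s_k=\lceil c_1(1+k^2/n)\rceil,\qquad t_k=\lceil c_1(1+kp/n)\rceil,$$
where $c_1=c_1(\varepsilon,\delta)$ is a large constant chosen in the Appendix. For a tuple $T=(T_1,\dots,T_n)$ of $p\times p$ matrices let
$$\nu(T)=\min\{\operatorname{tr}\Omega:\ \operatorname{vec}(T_i)\operatorname{vec}(T_i)^t\preceq\Omega\ \text{ for all } i\}.$$
For $k=1,\dots,p$ define two convex sets of tuples.

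- $T\in\mathcal U_k$ if all $T_i$ vanish outside the first $k$ rows and $\nu(T)\le1/t_k$.
- $T\in\mathcal T_k$ if $\nu(T)\le1/s_k$ and $0\preceq T_i\preceq V$ for all $i$, for some $V$ that vanishes outside the upper left $k\times k$ block and satisfies $\operatorname{tr}V\le1$ and $\|V\|_F^2\le1/s_k$.

Tuples in these $2p$ sets are called *admissible*. If $T$ is admissible, so are the constant tuples $(T_j,\dots,T_j)$ and the tuples obtained by replacing some $T_i$ by zero.

Start with $w_1=\dots=w_n=1$, and write $|w|=\sum_iw_i$.

1. Compute $\hat C=|w|^{-1}\sum_iw_ix_ix_i^t=\hat V\hat\Lambda\hat V^t$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ and eigenvectors $\hat v_1,\dots,\hat v_p$. Compute the standardized scores $z_i=\hat\Lambda^{-1/2}\hat V^tx_i$. Stop if these are undefined.

2. Put $\tau_i=(\hat v_1^tx_i)^2$. If $\sum_iw_i\tau_i>256\,\kappa^{-2}n\operatorname{med}_j\tau_j$, go to step 4.

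3. Over each of the $2p$ sets, maximize
$$\Delta(T)=\sum_iw_i\,(z_i^tT_iz_i-\operatorname{tr}T_i)$$
to within $\gamma n$. If no value found exceeds $4\gamma n$, stop and return $\hat C$. Otherwise take $T$ with $\Delta(T)>4\gamma n$. For $T'$ equal to $T$ or to one of the tuples $(T_j,\dots,T_j)$, form
$$\tau_i=\big|z_i^tT'_iz_i-\operatorname{med}_l\,z_l^tT'_iz_l\big|. \tag{3.1}$$
Keep the $T'$ for which $\sum_iw_i\tau_i$ is largest.

4. Multiply each $w_i$ by $1-\tau_i/\max\{\tau_j:w_j>0\}$, and return to step 1.

Each pass sets a new weight to zero, so there are at most $n$ passes. Step 3 consists of semidefinite programs of polynomial size, whose coefficients are bounded because $\sum_iw_i\|z_i\|^2\le np$. The cost is therefore polynomial in $n$ and $p$, counting arithmetic operations and spectral decompositions. If the data are first expressed in the Gram–Schmidt basis of $x_1,x_2,\dots$, the estimator is orthogonally equivariant.

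### 3.2 Some properties of the estimator

**Theorem 1.** *Fix $\varepsilon<1/2$ and $0<\delta<1/4$. There is a constant $C=C(\varepsilon,\delta)$ with the following property. For $n\ge Cp$ and any $\Sigma\succ0$, with probability at least $1-e^{-n/C}$, the statements below hold for every replacement of at most $\varepsilon n$ observations and every $k$.*

*(a) $\Sigma/C\preceq\hat C\preceq C\lambda_1I$.*

*(b) For every integer $s\ge C(1+k^2/n)$,*
$$(1-\varepsilon-\delta)\,\lambda_{k+s}\le\hat\lambda_k\le(1+\delta)\,\lambda_{k-s}.$$

*(c) If $\lambda_{k+1}\le(1-\varepsilon-2\delta)\lambda_k$, the principal angles $\varphi_j$ between the span of $\hat v_1,\dots,\hat v_k$ and the $k$th principal subspace satisfy*
$$\sum_{j=1}^k\sin^2\varphi_j\le C(1+kp/n).$$

*(d) $\|\hat C^{-1/2}\Sigma\hat C^{-1/2}-I\|_F^2\le C(1+p^2/n)$, and $\hat\lambda_k\ge(1-\delta)\lambda_{k+s}$ for every integer $s\ge C(1+p^2/n)$.*

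Part (a) says that the estimator does not break down. None of the constants depends on the condition number of $\Sigma$. The error measure in (d) was also used by Diakonikolas et al. (2023a), with larger samples.

The delicate part is (b), where the defect does not involve $p$. The outliers can steer the span of $\hat v_1,\dots,\hat v_k$ after seeing the clean data, so sample splitting does not make this span independent of the clean data. A union bound over all $k$-dimensional subspaces would turn $k^2$ into $kp$. The following variant of Chevet's inequality avoids this loss.

**Lemma 1.** *Let $k\le p$, and let $N$ be a seminorm on $n\times k$ matrices with $N(Y)\le\|Y\|$. Let $G$ and $G_k$ be standard Gaussian matrices of sizes $n\times p$ and $n\times k$. Then for $0<\zeta<1/2$,*
$$E\sup_{U\in\mathbb R^{p\times k},\ \|U\|\le1}N(GU)\ \le\ (1-2\zeta)^{-1/2}\,E\,N(G_k)+4\sqrt{p/\zeta}.$$

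The constraint $T_i\preceq V$ in the definition of $\mathcal T_k$ is there to make this lemma applicable.

## 4 Lower Bounds

Call two sequences of distributions $P_0,P_1$ of the data *$D$-indistinguishable* if
$$|E_1f-E_0f|\le o(1)\,(\operatorname{Var}_0f)^{1/2}, \tag{4.1}$$
uniformly over all polynomials $f$ of degree at most $D$ in the $np$ coordinates. For $D$ of larger order than $\log n$, this is standard evidence that no polynomial-time test separates $P_0$ from $P_1$ (Hopkins 2018; Kunisky, Wein and Bandeira 2019). It is not a proof of that, and the implication fails for some other problems (Holmgren and Wein 2021).

Call an estimation problem *$D$-hard at defect $s$* if there are $D$-indistinguishable $P_0,P_1$, both mixtures over $\Sigma$ of laws of $\varepsilon$-contaminated samples, with the following property. Suppose an estimator has defect at most $s$ with probability at least $3/4$ at every $\varepsilon$-contaminated sample. Then, for large $n$, thresholding its output separates $P_0$ from $P_1$ with both error probabilities at most $1/4$. For a subspace, the statistic thresholded is a principal angle with a fixed subspace.

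**Theorem 2.** *Fix $0<\varepsilon<1/2$. Let $n\to\infty$, with integers $p\le n$, $0\le s<k\le p-s$ and $D\ge\log n$. The following problems are $D$-hard at defect $s$.*

*(a) Estimating $\lambda_k$ at any fixed factor $\rho$, if $(s+1)D^6=o(k^2/n)$.*

*(b) Estimating the $k$th principal subspace at angle $\varphi$, over all $\Sigma$ with $\lambda_k\ge R\lambda_{k+1}$, if $k\le p/2$ and $(s+1)D^6=o(kp/n)$. Here $R>1$ is any fixed number, and $\varphi>0$ depends only on $\varepsilon$ and $R$.*

*(c) Estimating $\lambda_k$ at any fixed factor $\rho<1/(1-\varepsilon)$, if $k\le p/2$ and $(s+1)D^6=o(p^2/n)$.*

Table 1 collects the results. With $D=\lceil\log^2n\rceil$, the upper and lower bounds differ by a power of $\log n$.

*Table 1: Order of the defect for $k\le p/2$. The last column is attained by Theorem 1, and is optimal up to logarithmic factors in the sense of Theorem 2.*

| Quantity estimated | Exhaustive search | Polynomial time |
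|---|---|---|
| $\lambda_k$, at a factor $\rho>1/(1-\varepsilon)$ | $1$ | $1+k^2/n$ |
| $k$th principal subspace, at a small angle, $R>1/(1-\varepsilon)$ | $1$ | $1+kp/n$ |
| $\lambda_k$, at a factor $1<\rho<1/(1-\varepsilon)$ | $1$ | $\min(k,\,1+p^2/n)$ |

Part (a) with $k=p-s$ also covers the dispersion matrix. Indeed, if all but $s$ eigenvalues of $\hat C^{-1}\Sigma$ lie between two fixed positive constants, a multiple of $\hat\lambda_k$ satisfies (2.1). So the $O(1+p^2/n)$ wrong directions allowed by Theorem 1(d) are unavoidable in the same sense.

The idea of the construction is as follows. Give the good points covariance $I+aA$ and the outliers covariance $I-bA$, where $A$ is random and nearly of low rank, and $a,b$ are such that $A$ cancels on average. With rank one, this is the kind of construction used in the earlier lower bounds. With larger rank it leaks information: squared inner products are larger within the two groups than between them.

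We remove this difference by giving each pair of a good point and an outlier a small random correlation. We also add a small random perturbation to the covariance of the good points. After averaging over these random quantities, and apart from a negligible truncation, all moments of order below eight equal those of a clean sample with a random covariance matrix. This is true even when the labels of the outliers are given. In the terminology of Bandeira, Kunisky and Wein (2020), the result is a quiet planting.

## 5 Conclusion

At the normal model, a polynomial-time estimator can resist any fixed fraction of outliers below one half and still recover most of the spectrum from order $p$ observations. It gives rough values of the first $\sqrt n$ eigenvalues with bounded defect. It also gives well separated principal subspaces of dimension up to $n/p$ with bounded defect. Beyond these ranges the defect grows at the rates of Table 1, and Theorem 2 is evidence that no polynomial-time algorithm does substantially better.

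The estimator is far slower than that of Croux and Ruiz-Gazen (2005), and we have not optimized its constants. We have treated neither heavy-tailed elliptical models nor an unknown center, although differences of disjoint pairs remove the center when $\varepsilon<1/4$. The outliers in Theorem 2 depend on the good points. We do not know whether the same lower bounds hold for independent outliers.

## 6 Appendix

We use the Sudakov–Fernique inequality, Gaussian concentration and isoperimetry, the usual bounds for singular values of Gaussian matrices, and the Vapnik–Chervonenkis inequality (see Vershynin 2018).

**Proof of Lemma 1:** Write $N(Y)=\sup_{Z\in\mathcal Z}\langle Y,Z\rangle$ and $|Z|=(Z^tZ)^{1/2}$. Since $N\le\|\cdot\|$, we have $\operatorname{tr}|Z|\le1$ on $\mathcal Z$. The quantity to bound is $E\sup_{Z,U}\langle G,ZU^t\rangle$. Using $\|Z(U-U')^t\|_F=\||Z|(U-U')^t\|_F$, we get
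$$\|ZU^t-Z'U'^t\|_F\le\|Z-Z'\|_F+\big\||Z|U^t-|Z'|U'^t\big\|_F+\big\||Z|-|Z'|\big\|_F .$$
Moreover $(u+v+w)^2\le u^2/(1-2\zeta)+v^2/\zeta+w^2/\zeta$. So the increments of $\langle G,ZU^t\rangle$ are dominated by those of
$$(1-2\zeta)^{-1/2}\langle G_k,Z\rangle+\zeta^{-1/2}\langle G',|Z|U^t\rangle+\zeta^{-1/2}\langle G'',|Z|\rangle,$$
where $G'$ and $G''$ are further independent standard Gaussian matrices of sizes $k\times p$ and $k\times k$. The last two inner products are at most $\|G'\|$ and $\|G''\|$, whose means are at most $2\sqrt p$. The Sudakov–Fernique inequality gives the result. $\square$

Let $\|S\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $S$.

**Lemma 2.** *Let $k\le q\le n$, let $g_1,\dots,g_n$ be independent $N_q(0,I)$ vectors, and put*
$$M_{k,q}=\max_{e\in\{-1,1\}^n}\Big\|\sum_ie_i(g_ig_i^t-I)\Big\|_{(k)} .$$
*Then $EM_{k,q}\le8(n+\sqrt{nkq})$, and $M_{k,q}\le49(n+\sqrt{nkq})$ with probability at least $1-e^{-n/2}$.*

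**Proof:** By Jensen's inequality, the mean can only increase if $I$ is replaced by $\tilde g_i\tilde g_i^t$, with independent copies $\tilde g_i$. Now $g_ig_i^t-\tilde g_i\tilde g_i^t=u_iv_i^t+v_iu_i^t$, where $u_i,v_i=(g_i\pm\tilde g_i)/\sqrt2$ are independent and standard normal. Hence
$$EM_{k,q}\le2E\max_e\|G'^t\operatorname{diag}(e)G''\|_{(k)}$$
for independent standard Gaussian $n\times q$ matrices $G',G''$. Given $G'$, each of these $2^n$ norms is a $\|G'\|$-Lipschitz function of $G''$ with mean at most $2\sqrt{kq}\,\|G'\|$. Their maximum thus has mean at most $(2\sqrt{kq}+2\sqrt n)\|G'\|$. Since $E\|G'\|\le2\sqrt n$, the first claim follows.

Let $G$ have rows $g_i^t$. The set where $M_{k,q}\le4EM_{k,q}$ and $\|G\|\le8\sqrt n$ has probability at least $1/2$. With probability at least $1-e^{-n/2}$, the matrix $G$ is within Frobenius distance $\sqrt n$ of this set. Such a move changes $M_{k,q}$ by at most $17n$. $\square$

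**Lemma 3.** *For every $\beta_0>0$ there are $c_1$ and $C$ such that the following holds for $n\ge Cp$ and independent $N_p(0,I)$ vectors $g_i$. With probability at least $1-e^{-n/C}$, all admissible $T$ and all $p\times p$ matrices $F$ with $\|F\|\le1$ satisfy*
$$\sum_{i=1}^n\big|\langle T_i,\,F^t(g_ig_i^t-I)F\rangle\big|\le\beta_0n .$$

**Proof:** For any matrices $\phi_i$ we have
$$\sum_i|\langle T_i,\phi_i\rangle|\le2\,\nu(T)^{1/2}\max_{e\in\{-1,1\}^n}\Big\|\sum_ie_i\phi_i\Big\|_F. \tag{6.1}$$
To see this, drop the absolute values, since $\nu$ is invariant under sign changes of the $T_i$. Write $\operatorname{vec}(T_i)=\Omega^{1/2}a_i$ with $\|a_i\|\le1$. By Cauchy–Schwarz, the sum is at most $(\operatorname{tr}\Omega)^{1/2}(\sum_{i,j}a_i^ta_j\langle\phi_i,\phi_j\rangle)^{1/2}$. Now apply the little Grothendieck inequality (see Nesterov 1998): for $K\succeq0$ and $\|a_i\|\le1$, one has $\sum K_{ij}a_i^ta_j\le\frac\pi2\max_ee^tKe$.

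*The sets $\mathcal U_k$.* Take for $\phi_i$ the first $k$ rows of $F^t(g_ig_i^t-I)F$. The right side of (6.1) is then at most $2t_k^{-1/2}M_{k,p}$. By Lemma 2, this is at most $\beta_0n$ for large $c_1$, with probability at least $1-e^{-n/2}$.

*The sets $\mathcal T_k$.* View the $T_i$ as $k\times k$ matrices. Write the first $k$ columns of $F$ as $US$, with $U^tU=I_k$ and $0\preceq S\preceq I_k$. The tuple $(ST_iS)$ is again in $\mathcal T_k$. So it suffices to bound $\sum_i|\langle T_i,\phi_i\rangle|$ for $\phi_i=U^tg_ig_i^tU-I_k$, uniformly in such $U$.

Let $\mathcal T'$ be defined like $\mathcal T_k$, with $4/s_k$ in place of $1/s_k$. For $0\le u\le2$ and a matrix $Y$ with rows $y_i^t$, put
$$N_u(Y)=\sup\Big\{\Big(\sum_iy_i^tT_iy_i\Big)^{1/2}:\ T\in\mathcal T',\ \sum_i\operatorname{tr}T_i\le un\Big\}.$$
This is a seminorm. It satisfies $N_u(Y)\le\|Y\|$, because $T_i\preceq V$ and $\operatorname{tr}V\le1$. By (6.1) and Lemma 2,
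$$EN_u(G_k)^2\le un+4s_k^{-1/2}EM_{k,k}\le n(u+46c_1^{-1/2}).$$
Let $G$ have rows $g_i^t$. The function $G\mapsto\sup_UN_u(GU)$ is 1-Lipschitz. So Lemma 1 gives, with probability at least $1-e^{-\zeta^2n/2}$,
$$n^{-1/2}\sup_UN_u(GU)\le\Big(\frac{u+46c_1^{-1/2}}{1-2\zeta}\Big)^{1/2}+4\sqrt{\frac p{\zeta n}}+\zeta .$$

Let $\beta_1=\min(\beta_0,1)/5$. Choose $\zeta$ small, and then $c_1$ and $C$ large, so that the right side is at most $(u+\beta_1)^{1/2}$ for all $u\le2$. Applying this to the multiples $u$ of $\beta_1$ yields
$$\sum_i\langle T_i,\phi_i\rangle\le2\beta_1n\qquad\text{for all }T\in\mathcal T'\text{ and all }U. \tag{6.2}$$
Outside an event of exponentially small probability, we also have $\|\sum_i(g_ig_i^t-I)\|\le\beta_1n$.

Let $T\in\mathcal T_k$ with its matrix $V$, and let $J$ be the set of indices with $\langle T_i,\phi_i\rangle<0$. By (6.2), the terms outside $J$ sum to at most $2\beta_1n$. The tuple $(V-1_J(i)T_i)$ lies in $\mathcal T'$, since its $\nu$ is at most $2\|V\|_F^2+2\nu(T)$. Therefore
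$$-\sum_{i\in J}\langle T_i,\phi_i\rangle=\sum_i\langle V-1_J(i)T_i,\phi_i\rangle-\Big\langle V,\sum_i\phi_i\Big\rangle\le3\beta_1n .$$
A union bound over $k\le p$ and over the values of $u$ ends the proof. $\square$

**Proof of Theorem 1:** Write $x_i^*=\Sigma^{1/2}g_i$. Let $\mathcal I$ and $\mathcal O$ be the sets of unchanged and of replaced indices. Put $\beta=\gamma\kappa/5$, and take $c_1$ from Lemma 3 with $\beta_0=\beta\kappa^3/100$. We work on the event where the conclusion of that lemma holds and where every unit vector $a$ satisfies
$$\sum_i(a^tg_i)^2\le2n,\qquad\#\{i:|a^tg_i|\le\kappa/8\}\le\kappa n/4. \tag{6.3}$$
The second bound follows from the Vapnik–Chervonenkis inequality for slabs. For large $C$, this event has the required probability. We use repeatedly that $\varepsilon+\kappa/4<1/2$.

*The weights.* We show by induction that $\mathcal I$ never loses more weight than $\mathcal O$. While this holds, $w(\mathcal I)=\sum_{\mathcal I}w_i$ satisfies
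$$w(\mathcal I)\ge\kappa n,\qquad w(\mathcal I)\ge(1-\varepsilon)|w|. \tag{6.4}$$
Indeed, if $\mathcal I$ has lost weight $m$, then $m\le\varepsilon n$ and $w(\mathcal I)/|w|\ge(|\mathcal I|-m)/(n-2m)\ge|\mathcal I|/n$. From (6.3) and (6.4),
$$\hat C\succeq(3\kappa/4)(\kappa/8)^2\,\Sigma\succeq\kappa^3\Sigma/100. \tag{6.5}$$
Let $F=\Sigma^{1/2}\hat V\hat\Lambda^{-1/2}$ and $H=F^tF$. Then $\|F\|^2\le100/\kappa^3$, and $z_i=F^tg_i$ on $\mathcal I$. Lemma 3 gives
$$\sum_{i\in\mathcal I}|z_i^tT_iz_i-\langle T_i,H\rangle|\le\beta n\qquad\text{for all admissible }T. \tag{6.6}$$
The induction continues if $\sum_{\mathcal I}w_i\tau_i\le\frac12\sum_iw_i\tau_i$ whenever step 4 is reached.

Consider step 2, and put $\sigma^2=\hat v_1^t\Sigma\hat v_1$. By (6.3) and Markov's inequality,
$$\kappa^2\sigma^2/64\le\operatorname{med}_j\tau_j\le8\sigma^2/\kappa. \tag{6.7}$$
Hence $\sum_{\mathcal I}\tau_i\le2n\sigma^2\le128\kappa^{-2}n\operatorname{med}_j\tau_j$, as required.

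Consider step 3, and put $m_j=\operatorname{med}_lz_l^tT_jz_l$. Markov's inequality and (6.6), applied to $(T_j,\dots,T_j)$, give $|m_j-\langle T_j,H\rangle|\le4\beta/\kappa$. So for each candidate $T'$, the values (3.1) satisfy $\sum_{\mathcal I}\tau_i\le5\beta n/\kappa=\gamma n$.

It remains to find a candidate with $\sum_iw_i\tau_i>2\gamma n$. Suppose there is none. Since $\sum_iw_iz_iz_i^t=|w|I$, the constant candidates give $|w|\,|\operatorname{tr}T_j-m_j|\le2\gamma n$ for all $j$. Then
$$\Delta(T)\le\sum_iw_i|z_i^tT_iz_i-m_i|+\sum_iw_i|m_i-\operatorname{tr}T_i|\le4\gamma n,$$
a contradiction. This completes the induction.

*The final state.* By (6.5) the algorithm stops in step 3, so $\Delta(T)\le5\gamma n$ for all admissible $T$. Let $(A,\dots,A)$ be admissible. The values of $\Delta$ at $(1_{\mathcal I}(i)A)$ and at $(1_{\mathcal O}(i)A)$ sum to zero. Both are therefore at most $5\gamma n$ in absolute value. With (6.6) and (6.4),
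$$|\langle A,H-I\rangle|\le(5\gamma+\beta)/\kappa\le\delta/2 .$$
In $\mathcal T_k$ take $A=P/s_k$, with $P$ any projection of rank $s_k$ in $\mathbb R^k$. In $\mathcal U_k$ take any $A$ supported on the first $k$ rows with $\|A\|_F^2\le1/t_k$. This gives two facts, of which the first is trivial if $s_k>k$.

(F1) The upper left $k\times k$ block of $H$ has fewer than $s_k$ eigenvalues below $1-\delta/2$, and fewer than $s_k$ above $1+\delta/2$.

(F2) The first $k$ rows of $H-I$ have squared Frobenius norm at most $t_k$.

*Parts (a) and (d).* Since step 2 was passed, (6.4) and (6.7) give $\hat\lambda_1\le2048\lambda_1/\kappa^4$. With (6.5), this is (a). Fact (F2) for $k=p$ is the first claim of (d). By (F1) for $k=p$, we have $a^t\Sigma a\le(1+\delta/2)a^t\hat Ca$ on a subspace of codimension less than $s_p$. The Courant–Fischer theorem gives the second claim.

*Part (b).* By (F1), the span of $\hat v_1,\dots,\hat v_k$ contains a subspace of dimension greater than $k-s_k$ on which
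$$a^t\Sigma a\ge(1-\delta/2)\,a^t\hat Ca\ge(1-\delta/2)\,\hat\lambda_k\|a\|^2 .$$
This proves the upper bound.

For the lower bound put $s_0=\lceil2c_1\rceil$. We may assume $n\ge s_0^2$ by enlarging $C$, and $s_0\le p$ since otherwise the bound is trivial. Then the constant tuple $I_{s_0}/s_0$ lies in $\mathcal T_{s_0}$. By Lemma 3,
$$\sum_i|g_i^tPg_i/s_0-1|\le\beta n\quad\text{for every projection }P\text{ of rank }s_0\text{ in }\mathbb R^p. \tag{6.8}$$
So $\sum_{\mathcal I}w_ig_ig_i^t$ has fewer than $s_0$ eigenvalues below $w(\mathcal I)-\beta n$, which is at least $(1-\varepsilon-\delta)|w|$ by (6.4). Hence $a^t\hat Ca\ge(1-\varepsilon-\delta)a^t\Sigma a$ on a subspace of codimension less than $s_0$, and
$$\hat\lambda_k\ge(1-\varepsilon-\delta)\lambda_{k+s_0}\qquad\text{for all }k. \tag{6.9}$$

*Part (c).* We may assume $k'=k-s_0\ge1$. Put $\ell=\hat\lambda_{k'}$. By (6.9) and the gap condition, $\lambda_{k+1}\le(1-\delta)\ell$. Split $\hat V=(V_1,V_2)$, $\hat\Lambda$ and $H$ after the first $k'$ coordinates, so that
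$$\Sigma V_1\Lambda_1^{-1/2}=V_1\Lambda_1^{1/2}H_{11}+V_2\Lambda_2^{1/2}H_{21}.$$
Multiply by $I-\Pi_k$, which commutes with $\Sigma$, and put $\Theta=(I-\Pi_k)V_1$. This gives
$$\|\Theta\Lambda_1^{1/2}H_{11}\|_F\le\ell^{1/2}\{(1-\delta)\|\Theta\|_F+\|H_{21}\|_F\}.$$
Let $P$ project on the eigenvectors of $H_{11}$ with eigenvalue at least $1-\delta/2$, and put $\Theta'=\Theta\Lambda_1^{1/2}P\Lambda_1^{-1/2}$. Then
$$\|\Theta'\|_F\le(1-\delta/2)\|\Theta\|_F+2\|H_{21}\|_F .$$
By (F1), $\Theta-\Theta'$ has rank less than $s_k$. Since $\|\Theta\|\le1$, the Eckart–Young theorem gives $\|\Theta\|_F\le\sqrt{s_k}+\|\Theta'\|_F$. With (F2) we obtain $\|\Theta\|_F\le(2/\delta)(\sqrt{s_k}+2\sqrt{t_k})$. Finally, $\sum_j\sin^2\varphi_j\le\|\Theta\|_F^2+s_0$. $\square$

**Proof of Proposition 1:** Take a small $\delta$, and $s_0$ as above. We may assume $s_0\le p$. Let $\tilde C$ be any positive definite matrix such that
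$$|\operatorname{med}_i\|U^tx_i\|^2/s_0-1|\le\delta\qquad\text{whenever }U^t\tilde CU=I_{s_0}.$$
By (6.8) and Markov's inequality, $\Sigma$ is such a matrix. Put $r=(1+\delta)/(1-\delta)$. If $\tilde C^{-1}\Sigma$ had $s_0$ eigenvalues above $r$, or $s_0$ below $1/r$, the corresponding eigenvectors would violate this condition for $\tilde C$ or for $\Sigma$. Hence $\tilde C-\Sigma'$ has rank at most $2s_0$ for some $\Sigma'$ with $\Sigma/r\preceq\Sigma'\preceq r\Sigma$. Weyl's inequalities give the claim for the eigenvalues of $r\tilde C$, once $r^2\le\rho$.

For the subspace, scale so that $\lambda_k\lambda_{k+1}=1$, and let $\chi=\frac14\sin\varphi$. Choose an integer $q$ such that $f(x)=x^q/(1+x^q)$ is within $\chi$ of $0$ on $[0,R^{-1/4}]$ and within $\chi$ of $1$ on $[R^{1/4},\infty)$. Let $\tilde\Pi_k$ be the $k$th principal projection of $\tilde C$. For small $\delta$:

- $\|f(\Sigma)-\Pi_k\|\le\chi$, and $f(\tilde C)-\tilde\Pi_k$ is within $\chi$ of a matrix of rank at most $4s_0$.
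- $f(\tilde C)-f(\Sigma')$ has rank at most $2qs_0$.
- $\|f(\Sigma')-f(\Sigma)\|\le\chi$. Indeed $\|(I+\Sigma')^{-1}-(I+\Sigma)^{-1}\|\le r-1$, and $f$ is a uniform limit of polynomials in $(1+x)^{-1}$.

So at most $(2q+4)s_0$ singular values of $\tilde\Pi_k-\Pi_k$ exceed $3\chi$. $\square$

The next lemma contains the construction behind Theorem 2.

**Lemma 4.** *Fix $0<\eta<\varepsilon$ and $a,b,c>0$ with $(1-\eta)a=\eta b$. Let $n\to\infty$, $D\ge\log n$, $D^4\le d\le n$ and $\omega nD^6\to0$. Let $A$ be a random symmetric $d\times d$ matrix whose entries are polynomials of degree at most two in Gaussian variables. Assume that, for small symmetric $B$,*
$$\log Ee^{\langle A,B\rangle/2}=\frac{\sigma^2}4\|B\|_F^2+\Psi(B),\qquad\Psi(B)=\sum_{j\ge4}\langle K_j,B^{\otimes j}\rangle, \tag{6.10}$$
*with $\sigma^2\le\omega$ and $\|K_j\|_F\le\omega^{j/4}$. Let $\mathcal E$ be a set of matrices with $P(A\notin\mathcal E)\le e^{-D^3}$, on which $I+aA\succeq cI$ and $I-bA\succeq cI$.*

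*Then there are $D$-indistinguishable $P_0,P_1$ of the following form. Under $P_0$ the data are a clean sample from $N_d(0,\Sigma_0)$, for a random $\Sigma_0$ with $\|\Sigma_0-I\|=o(1)$. Under $P_1$ they are an $\varepsilon$-contaminated sample from $N_d(0,\Sigma_1)$, for a random $\Sigma_1$ within $o(1)$ of $I+a\mathcal E$ in operator norm. Both $o(1)$ terms are nonrandom.*

**Proof:** *Construction.* Draw the following independently of each other and of $A$.

- Each index is put in $\mathcal O$ with probability $\eta$, and otherwise in $\mathcal I$. Let $\theta_i=a$ on $\mathcal I$ and $\theta_i=-b$ on $\mathcal O$. Then $E\theta_i=0$, and $|\theta_i|\le b$ because $\eta<1/2$.
- $\Gamma$ is a symmetric centered Gaussian matrix with $\operatorname{Var}\langle\Gamma,B\rangle=2\|B\|_F^2$ for symmetric $B$.
- $\xi$ is a standard Gaussian $n\times n$ matrix.

Define two random $nd\times nd$ matrices through their $d\times d$ blocks. The matrix $\mathcal C_0$ is block diagonal, with all diagonal blocks equal to $\Sigma_0=I+\sigma b\Gamma$. The nonzero blocks of $\mathcal C_1$ are
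$$(\mathcal C_1)_{ii}=\Sigma_1=I+aA+\sigma\sqrt{b^2-a^2}\,\Gamma,\qquad(\mathcal C_1)_{jj}=I-bA,$$
$$(\mathcal C_1)_{ij}=(\mathcal C_1)_{ji}=\sigma\sqrt{b^2+ab}\;\xi_{ij}\,I,\qquad i\in\mathcal I,\ j\in\mathcal O .$$

Let $\mathcal G$ be the event that $A\in\mathcal E$, $|\mathcal O|\le\varepsilon n$, $\|\Gamma\|\le3\sqrt d$ and $\|\xi\|\le3\sqrt n$. For large $n$ it fails with probability at most $2e^{-D^3}$. On $\mathcal G$, the terms involving $\Gamma$ and $\xi$ have operator norm $O(\sqrt{\omega n})=o(1)$. So $\mathcal C_0\succeq I/2$ and $\mathcal C_1\succ0$ there.

Let $P_l$ be the mixture of the laws $N(0,\mathcal C_l)$, conditionally on $\mathcal G$. Under $P_1$, given all mixing variables, the points indexed by $\mathcal I$ are independent $N_d(0,\Sigma_1)$ vectors. Completing them with fresh draws shows that the data are an $\varepsilon$-contaminated sample.

*Reduction to generating functions.* For $Y=(y_1,\dots,y_n)$, let $m_l(Y)=E[\exp(\frac12\langle Y,\mathcal C_lY\rangle)\mid\mathcal G]$ be the moment generating function of $P_l$. Expand $h=m_1/m_0=\sum_\alpha h_\alpha Y^\alpha$ at zero. For a polynomial $f$ we have $E_lf=(m_l(\partial)f)(0)$, and therefore
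$$E_1f-E_0f=\sum_{\alpha\ne0}h_\alpha E_0\partial^\alpha f .$$
Under $P_0$ the data can be written as $X'+G/\sqrt2$, with $G$ standard Gaussian and independent of $X'$. The Hermite expansion of $E[f\mid G]$ gives
$$\sum_{\alpha\ne0}2^{-|\alpha|}(E_0\partial^\alpha f)^2/\alpha!=\operatorname{Var}E[f\mid G]\le\operatorname{Var}_0f .$$
By Cauchy–Schwarz, (4.1) follows once we show that
$$[h]^2:=\sum_{1\le|\alpha|\le D}2^{|\alpha|}\alpha!\,h_\alpha^2\to0. \tag{6.11}$$

*Removing the conditioning.* Define $\tilde m_l$ and $\tilde h$ in the same way without conditioning on $\mathcal G$. These functions are analytic near zero. A derivative of order $j$ of $\exp(\frac12\langle Y,\mathcal C_lY\rangle)$ at zero vanishes for odd $j$. For even $j$ it is a sum of at most $j^{j/2}$ products of $j/2$ entries of $\mathcal C_l$.

Given the labels, each entry is a Gaussian polynomial of degree at most two with bounded second moment, so its $L^j$ norm is $O(j)$. The derivative thus has $L^2$ norm at most $(Cj)^j$. Hence the derivatives of $m_l$ and $\tilde m_l$ at zero are at most $(C'j)^j$ in absolute value, and they differ by at most $(C'j)^je^{-D^3/2}$.

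From $h=m_1\sum_{u\ge0}(1-m_0)^u$, a derivative of $h$ of order $j$ at zero is a signed sum of at most $(j+1)^j$ products of such derivatives, with orders adding up to $j$. So the derivatives of $h-\tilde h$ up to order $D$ are at most $D^{O(D)}e^{-D^3/2}$. There are at most $(nd+1)^D=e^{O(D^2)}$ of them. Therefore $[h-\tilde h]\to0$.

*The cancellation.* Put $B_{\mathcal I}=\sum_{\mathcal I}y_iy_i^t$, $B_{\mathcal O}=\sum_{\mathcal O}y_iy_i^t$ and $B_\theta=aB_{\mathcal I}-bB_{\mathcal O}=\sum_i\theta_iy_iy_i^t$. Note that $\sum_{i\in\mathcal I,j\in\mathcal O}(y_i^ty_j)^2=\langle B_{\mathcal I},B_{\mathcal O}\rangle$. Given the labels, the logarithm of $E\exp(\frac12\langle Y,\mathcal C_1Y\rangle)$ is thus
$$\tfrac12\|Y\|_F^2+\tfrac{\sigma^2}4\Big\{\|B_\theta\|_F^2+(b^2-a^2)\|B_{\mathcal I}\|_F^2+2(b^2+ab)\langle B_{\mathcal I},B_{\mathcal O}\rangle\Big\}+\Psi(B_\theta).$$
The expression in braces equals $b^2\|B_{\mathcal I}+B_{\mathcal O}\|_F^2$. So the first two terms do not depend on the labels, and their sum is $\log\tilde m_0(Y)$. We conclude that
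$$\tilde h(Y)=E_\theta\exp\Psi(B_\theta).$$

*The remaining terms.* Write $\exp\Psi(B)=1+\sum_{J\ge4}\langle L_J,B^{\otimes J}\rangle$. Since $J$ has at most $2^J$ compositions, $\|L_J\|_F\le2^J\omega^{J/4}$. The part of $\tilde h$ of degree $2J$ is given by a coefficient tensor of squared norm
$$\|L_J\|_F^2\sum_{i_1,\dots,i_J}(E\,\theta_{i_1}\cdots\theta_{i_J})^2\le4^J\omega^{J/2}\,b^{2J}J^Jn^{J/2}.$$
Here we used that the expectation vanishes unless each index occurs at least twice.

By Cauchy–Schwarz, a form of degree $m$ with coefficient tensor $K$ and monomial coefficients $c_\alpha$ satisfies $\sum\alpha!\,c_\alpha^2\le m!\,\|K\|_F^2$. Since $(2J)!\le(4J^2)^J$, we get
$$[\tilde h]^2\le\sum_{4\le J\le D/2}\big(64\,b^2J^3\sqrt{\omega n}\big)^J\to0 .$$
This proves (6.11). $\square$

**Proof of Theorem 2:** Appending independent normal coordinates, with the same law under $P_0$ and $P_1$, preserves (4.1). So does rescaling coordinates. Below, $\chi>0$ is a sufficiently small constant.

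*Eigenvalues.* Let $\alpha_1,\dots,\alpha_r\in[-1,1]$ satisfy $\sum\alpha_l^3=0$, with $r=O(s+1)$. With independent $u_l\sim N_d(0,I)$, put
$$A=d^{-1}\sum_{l=1}^r\alpha_l(u_lu_l^t-I).$$
Then
$$\log Ee^{\langle A,B\rangle/2}=\sum_{j\ge2}\frac{\sum_l\alpha_l^j}{2j\,d^j}\operatorname{tr}B^j .$$
The term $j=3$ vanishes, and $\operatorname{tr}B^j$ has a coefficient tensor of norm $d^{j/2}$. So (6.10) holds with $\omega=r/d^2$.

In both cases below the hypotheses give $\omega nD^6\to0$. Since $n\ge d$, this implies $rD^6=o(d)$. Hence the vectors $u_l/\sqrt d$ are nearly orthonormal. Precisely, with probability at least $1-e^{-D^3}$, the matrix $A$ is within $\chi$ of a symmetric matrix with eigenvalues $\alpha_1,\dots,\alpha_r,0,\dots,0$. Let $\mathcal E$ be the set of such $A$. Lemma 4 applies provided all $1+a\alpha_l$ and $1-b\alpha_l$ are positive constants.

For (a), take $\eta=\varepsilon/2$ and $a<1$ with $\rho(1-a)<1$, and an integer $q>b$. Let $2s+1$ of the $\alpha_l$ equal $-1$, and let $q^3(2s+1)$ of them equal $1/q$. Take $d=k+s$, and append $p-d$ coordinates of variance $1-a$. Under $P_0$ we have $\lambda_{k+s}\ge1-o(1)$. Under $P_1$ we have $\lambda_{k-s}\le1-a+\chi+o(1)$. So (2.1) forces $\hat\lambda\ge1-o(1)$ in the first case and $\hat\lambda\le\rho(1-a+\chi)+o(1)$ in the second. These ranges are disjoint.

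For (c), choose $\eta<\varepsilon$ and $b<1$ such that $1+a=1+\eta b/(1-\eta)$ exceeds $\rho$. This is possible because $\rho<1/(1-\varepsilon)$. Let $2s+1$ of the $\alpha_l$ equal $1$, and as many equal $-1$. Take $d=p-k+s+1\ge p/2$, and append $k-s-1$ coordinates of variance $3$. Under $P_0$ we have $\lambda_{k-s}\le1+o(1)$, which forces $\hat\lambda\le\rho+o(1)$. Under $P_1$ we have $\lambda_{k+s}\ge1+a-\chi-o(1)$, which forces $\hat\lambda$ to be at least as large. Again the ranges are disjoint.

*Eigenvectors.* For (b), take $\eta=\varepsilon/2$, $b=1/2$, $d=p$ and $r=2s+1$. Put $m=k(p-k)$ and $\sigma^2=\omega=r/m$. Split the coordinates after the first $k$. With independent $u_l\sim N_k(0,I)$ and $v_l\sim N_{p-k}(0,I)$, let the off-diagonal block of $A$ be
$$A_{12}=m^{-1/2}\sum_{l=1}^ru_lv_l^t .$$
Let the diagonal blocks of $A$ be those of an independent copy of $\sigma\Gamma$. Then
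$$\log Ee^{\langle A,B\rangle/2}=\frac{\sigma^2}4\|B\|_F^2+\sum_{j\ge2}\frac r{2j\,m^j}\operatorname{tr}(B_{12}B_{12}^t)^j .$$
The $j$th trace has degree $2j$ and a coefficient tensor of norm $m^{j/2}$, so (6.10) holds. The hypotheses give $\omega nD^6\to0$ and $rD^6=o(k)$. So, with probability at least $1-e^{-D^3}$, the matrix $A$ is within $\chi$ of a symmetric matrix whose diagonal blocks vanish and whose off-diagonal block is a partial isometry of rank $r$. Apply Lemma 4 with this set $\mathcal E$, and multiply the first $k$ coordinates by $\sqrt{2R}$.

Under $P_0$, the matrix $\Sigma$ is within $o(1)$ of $\operatorname{diag}(2R\,I_k,I_{p-k})$. Under $P_1$, up to rotations within the two groups of coordinates and an error $O(\chi)$, it differs from this diagonal matrix in $r$ disjoint blocks
$$\begin{pmatrix}2R&a\sqrt{2R}\\a\sqrt{2R}&1\end{pmatrix}.$$
In both cases $\lambda_k\ge R\lambda_{k+1}$. The leading eigenvector of such a block makes a fixed angle $\psi>0$ with the first axis. Define $\varphi$ by $\sin\varphi=\frac14\sin\psi$.

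Let $Q$ project on the last $p-k$ coordinates, and let $\operatorname{sv}_j$ denote the $j$th largest singular value. By the Davis–Kahan theorem, $\|Q\Pi_k\|=o(1)$ under $P_0$, and $\operatorname{sv}_{2s+1}(Q\Pi_k)\ge\sin\psi-O(\chi)$ under $P_1$.

Let $\hat\Pi$ project on an estimate with defect at most $s$ at angle $\varphi$. Under $P_0$ we get $\operatorname{sv}_{s+1}(Q\hat\Pi)\le\frac14\sin\psi+o(1)$. Under $P_1$, Weyl's inequality for $Q\Pi_k=Q\hat\Pi\Pi_k+Q(I-\hat\Pi)\Pi_k$ gives $\operatorname{sv}_{s+1}(Q\hat\Pi)\ge\frac34\sin\psi-O(\chi)$. The threshold $\frac12\sin\psi$ separates the two cases. $\square$
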